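# A Conic Programming Model for Sparse High-Dimensional Multiperiod Portfolios in Cone-Constrained Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multiperiod mean-variance (MV) selection of $p$ assets from $n$ observations when positions must lie in a closed convex cone. Pun and Wong (2019) proved an oracle property for unconstrained markets and left constrained markets open. Their condition generally limits the $\ell_1$ norm of the optimal fund to $o((n/\log p)^{1/4})$. For independent elliptical returns under their moment, volatility and Sharpe ratio conditions, we show that a conic procedure allows $o((n/\log p)^{1/2})$, for any number of rebalancing dates. The result extends to every cone, provided both funds of the constrained policy obey this bound and have bounded Sharpe ratios. For normal scale mixtures, fixed trading dates, $p/n\to\infty$ and $\log p/n\to0$, we also find the exact limiting Sharpe ratio of terminal wealth that can be guaranteed under a gross-exposure bound, with and without short selling. The limit applies to all strategies, including those that learn while trading. It yields a necessary and sufficient condition for the oracle property in these two markets.

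*Keywords:* Investment analysis; Dynamic mean-variance portfolio; Cone constraints; Square-root Lasso; Minimax theory

## 1. Introduction

The multiperiod MV policy of Li and Ng (2000) depends on the fund $\eta=\Sigma^{-1}\beta$, where $\beta$ is the mean excess return and $\Sigma$ the covariance matrix. Pun and Wong (2019) estimate $\eta$ by linear programming. Their Theorem 4.1 shows that the resulting linear programming optimal (LPO) portfolio approaches the oracle in terminal wealth if

$$(\lambda_n+b_n)|\eta|_1+a_n|\eta|_1^2=o_P(1).\tag{PW}$$

Here $\lambda_n=C\sqrt{\beta'\eta\log p/n}$, and $a_n,b_n$ are the largest entrywise errors of the sample covariance matrix and mean. Since $a_n$ is generally of order $\sqrt{\log p/n}$, the last term produces the exponent $1/4$.

Their conclusion raises the problem of trading constraints. With known parameters, Cui et al. (2014, 2017) show that the cone-constrained policy is piecewise linear in wealth and is determined by a backward recursion. Estimation must then supply two funds, and errors pass through that recursion.

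Most related statistical work is static or unconstrained. Ao et al. (2019) apply sparse regression to large portfolios. Fan et al. (2019) obtain minimax rates for a sparse $\eta$ and for $\beta'\eta$. Da et al. (2024) derive the best feasible Sharpe ratio when alphas in a factor model must be learned. Deng et al. (2026) compute limiting Sharpe ratios of a family of regularized multiperiod policies when $p/n$ converges.

In regression, the passage from exponent $1/4$ to $1/2$ goes back to Greenshtein and Ritov (2004); see also Bartlett et al. (2012). Donoho and Johnstone (1994) found sharp constants over $\ell_1$ balls in the sequence model. The tool closest to ours is the Gaussian "optimistic" risk inequality of Zhou et al. (2021).

This paper makes two contributions. First, for elliptical returns, we prove the oracle property at the exponent $1/2$, uniformly in the trading dates, and extend it to arbitrary cones when Sharpe ratios are bounded. Second, for normal scale mixtures, we determine exactly what can be guaranteed once that property fails. The answers with and without short selling differ: to first order, the ban doubles the worst-case loss in each fund's squared Sharpe ratio.

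Section 2 describes the market. Section 3 gives a limit for all strategies, and Section 4 gives a procedure that attains it. Section 5 illustrates the formulas and Section 6 concludes. Appendix A improves (PW) for the LPO portfolio itself. Appendix B contains the remaining proofs.

## 2. The multiperiod mean-variance model

Trading occurs at $0=t_0<\dots<t_{N-1}<t_N=T$, with $\Delta_j=t_{j+1}-t_j$ and bank rate $r_f\ge0$. The excess return over period $j$ is $P_j=\Delta_j\beta+\sqrt{\Delta_j}\Psi_j$. The data are $n$ excess returns over intervals of length $\delta$. After division by $\sqrt\delta$ they read $r_l=\sqrt\delta\beta+\Psi^{(l)}$.

All the $\Psi$'s are i.i.d. and centered, with positive definite covariance $\Sigma=(\sigma_{ij})$. Write $\|w\|_\Sigma^2=w'\Sigma w$ and $y^\pm=\max(\pm y,0)$. Throughout we impose condition (9) of Pun and Wong:

**(E)** For every $w\ne0$, $w'\Psi/\|w\|_\Sigma$ has the same continuous distribution $\Upsilon$.

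The horizon $T$, the interval $\delta$, the initial wealth $x_0$ and the target $z$ are fixed. Let $D$ contain the data and any randomization, and let $\|\cdot\|$ be the $L^2$ norm conditional on $D$.

A strategy $u$ chooses square-integrable positions $u_j$ in a closed convex cone $\mathcal K$, using $D$ and $P_0,\dots,P_{j-1}$. Its terminal wealth is

$$X^u(T)=x_f+G,\qquad G=\sum_jv_j'P_j,\qquad v_j=u_j\prod_{k>j}(1+r_f\Delta_k)\in\mathcal K,\tag{1}$$

where $x_f=x_0\prod_j(1+r_f\Delta_j)<z$. We call $G$ a *gain*. The Sharpe ratio $\mathrm{SR}(u)=(\mathbb E_DG)^+/\sqrt{\mathrm{Var}_DG}$, taken as zero if $G=0$, satisfies

$$\min_{c\ge0}\|1-cG\|^2=(1+\mathrm{SR}(u)^2)^{-1}.\tag{2}$$

The MV problem is to minimize the variance of $X^u(T)$ subject to a mean of at least $z$.

Define the two funds and their squared Sharpe ratios by

$$\eta_\pm=\arg\max_{w\in\mathcal K}\{\pm2\beta'w-\|w\|_\Sigma^2\},\qquad \Theta_\pm=\pm\beta'\eta_\pm=\|\eta_\pm\|_\Sigma^2.$$

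Then $\Theta_\pm$ is the maximum over $\mathcal K$ of $S_\pm(w)=[(\pm\beta'w)^+]^2/\|w\|_\Sigma^2$, where $S_\pm(0)=0$.

For $s_\pm\ge0$, let $F_{j,\pm}=\Delta_j\sqrt{s_\pm}+\sqrt{\Delta_j}\,\varepsilon$ with $\varepsilon\sim\Upsilon$. Starting from $A_{N,\pm}=1$, set

$$V_j(y)=A_{j,+}(y^+)^2+A_{j,-}(y^-)^2,\qquad A_{j,\pm}=\min_{c\ge0}\mathbb EV_{j+1}\big(\pm(1-cF_{j,\pm})\big).\tag{3}$$

Let $c_{j,\pm}$ be the minimizers and put $\Pi(s_+,s_-)=A_{0,+}$. The next result specializes Cui et al. (2014, 2017) to (E).

**Proposition 2.1.** *Take $s_\pm=\Theta_\pm$, $\Pi=\Pi(\Theta_+,\Theta_-)$ and $w_\pm=\eta_\pm/\sqrt{\Theta_\pm}$, with $0/0=0$. Let $G^*=1-Y_N$ be the gain of the rule*

$$Y_0=1,\qquad v_j=c_{j,+}Y_j^+w_++c_{j,-}Y_j^-w_-,\qquad Y_{j+1}=Y_j-v_j'P_j.\tag{4}$$

*Then $\|1-G^*\|^2=\mathbb E(1-G^*)=\Pi\le(1+T\Theta_+)^{-1}$, and every gain $G$ satisfies*

$$\mathbb E_D[(1-G^*)G]\le0,\qquad\|G-G^*\|^2\le\|1-G\|^2-\Pi.\tag{5}$$

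*This remains true if strategies use extra information independent of future returns. If $\Theta_+>0$, the MV-optimal wealth is $X^*=x_f+(z-x_f)G^*/(1-\Pi)$, with squared Sharpe ratio $1/\Pi-1$. The function $\Pi(\cdot,\cdot)$ is nonincreasing in both arguments and strictly decreasing in the first.*

The second fund is used after wealth overshoots its internal target. For $\mathcal K=\mathbb R^p$ we have $\eta_\pm=\pm\eta$, $\Theta_\pm=\Theta:=\beta'\eta$ and $\Pi(s,s)=\prod_j(1+\Delta_js)^{-1}$. Rule (4) is then the Li–Ng policy.

## 3. Limits of data-driven portfolios

This section fixes the trading dates and assumes the following.

**(N)** $\Psi=\varrho\,\Sigma^{1/2}W$, where $W$ is standard normal and $\varrho>0$ is independent of $W$. The law of $\varrho$ is fixed, with $\mathbb E\varrho^2=1$, a finite moment of some order above four, and $I:=\mathbb E\varrho^{-2}<\infty$. Moreover $h:=\log(p/n)\to\infty$ and $\log p/n\to0$.

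Normal returns have $I=1$. Student returns with $\nu>4$ degrees of freedom have $I=\nu/(\nu-2)$.

Fix $M>0$, $\theta_+>0$ and $\theta_-\ge0$, with $\theta_-=\theta_+$ if $\mathcal K=\mathbb R^p$. Let $\mathcal M(g)$ be the set of markets $(\beta,\Sigma)$ with

$$\max_i\sigma_{ii}\le M,\qquad\Theta_\pm=\theta_\pm,\qquad|\eta_\pm|_1\le g\,\theta_\pm.$$

Thus $g$ bounds gross exposure per unit of expected excess return. The eigenvalues of $\Sigma$ are not otherwise restricted. Suppose that

$$g_n\sqrt{\frac{2M\log(p/n)}{nI\delta}}\longrightarrow\tau\in(0,\infty).\tag{6}$$

For $\tau<1$ and $\theta>0$, let $s^\sharp(\theta)$ be the unique root in $(0,\theta)$ of

$$1-\frac s\theta=\tau\sqrt{1+I\delta s}\qquad\text{if }\mathcal K=\mathbb R^p,\tag{7}$$

$$1-\sqrt{\frac s\theta}=\tau\sqrt{1+I\delta s}\qquad\text{if }\mathcal K\ne\mathbb R^p.\tag{8}$$

Otherwise let $s^\sharp(\theta)=0$. Put $\Pi^\sharp=\Pi(s^\sharp(\theta_+),s^\sharp(\theta_-))$.

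**Theorem 3.1.** *Assume (N) and (6), and let $\mathcal K=\mathbb R^p$ or $\mathbb R^p_+$. For every $\epsilon>0$,*

$$\sup_u\ \inf_{\mathcal M(g_n)}\mathbb P\left(\mathrm{SR}(u)^2\ge\frac1{\Pi^\sharp}-1+\epsilon\right)\to0.$$

*The supremum is over all strategies that are admissible throughout $\mathcal M(g_n)$.*

For $\tau\ge1$ we have $\Pi^\sharp=1$, so every strategy has a vanishing Sharpe ratio in some market of the class. When $N=1$, its probability of beating the bank deposit is then at most $1/2+o_P(1)$. Pun and Wong's Theorem 3.1 found this behavior for the plug-in rule. Above the threshold, no rule avoids it in the worst case.

## 4. A square-root $\ell_1$ minimization approach

Set $n_2=\lceil n/\log p\rceil$ and $n_1=n-n_2$. The procedure has two steps.

1. Given weights $\pi_l$ and a penalty $\lambda$, compute
$$\hat k_\pm\in\arg\min_{k\in\mathcal K}\Big\{\Big(\frac1{n_1}\sum_{l\le n_1}\pi_l^2(1\mp k'r_l)^2\Big)^{1/2}+\lambda|k|_1\Big\}.\tag{9}$$
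If $\mathcal K=\mathbb R^p$, take $\hat k_-=-\hat k_+$.

2. Let $\bar r$ be the mean of the last $n_2$ observations. Run (3) with $F_{j,\pm}$ uniformly distributed on the numbers
$$\pm\hat k_\pm'\big(\Delta_j\bar r/\sqrt\delta+\sqrt{\Delta_j}(r_l-\bar r)\big),\qquad l>n_1.$$
This gives $\hat c_{j,\pm}$ and $\hat\Pi$.

Let $\hat G$ be the gain of (4) with $\hat c_{j,\pm}$ and $\hat k_\pm$ in place of $c_{j,\pm}$ and $w_\pm$. The *conic programming optimal* (CPO) strategy $\hat u$ has gain $(z-x_f)\hat G/(1-\hat\Pi)$. It holds the bank deposit if $\hat\Pi=1$.

Step 1 combines the regression of a constant on returns (Britten-Jones, 1999) with the square-root Lasso (Belloni et al., 2011). For polyhedral $\mathcal K$ it is a second-order cone program. Step 2 consists of $2N$ scalar convex problems and does not require $\Upsilon$.

### 4.1. Oracle properties

A strategy has the *oracle property* if $\|X^u(T)-X^*\|^2\to0$ in probability. Its conditional mean then tends to $z$, and its conditional variance minus $\mathrm{Var}X^*$ tends to zero. These are the three conclusions of Pun and Wong's Theorem 4.1.

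Under (E), their moment conditions become the following, for fixed positive constants.

**(M1)** $\mathbb E\exp(c_1\varepsilon^2)\le K_1$.

**(M2)** $p\le c_1n^{c_2}$ and $\mathbb E|\varepsilon|^{4c_2+4+c_3}\le K_1$.

**Theorem 4.1.** *Assume (E), either (M1) or (M2), $p\to\infty$, $\max_i\sigma_{ii}\le M$ and $\Theta_+\ge K>0$. Suppose that either*

*(a) $\mathcal K=\mathbb R^p$, or*

*(b) $\mathcal K$ is any closed convex cone and $\Theta_\pm=O(1)$.*

*Take $\pi_l=1$ and $\lambda=C\sqrt{\log p/n}$, with $C$ sufficiently large. If*

$$e_n:=\Big(1+\max_\pm\frac{|\eta_\pm|_1}{1+\Theta_\pm}\Big)\sqrt{\frac{\log p}n}\to0,$$

*then $\|X^{\hat u}(T)-X^*\|^2=O_P(e_n)$. The number and location of the trading dates may vary arbitrarily with $n$.*

In case (a), the first term of (PW) alone implies $e_n\to0$. For bounded $\Theta$, the admissible size of $|\eta|_1$ is squared. For growing $\Theta$, our condition becomes weaker, whereas (PW) becomes stronger. Case (b) covers the constrained markets left open by Pun and Wong.

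### 4.2. Attainment of the limit

Under (N), we estimate the scale of each observation, following the idea of Tyler (1987). Let $d=\lceil n^{1/3}\rceil$. Let $\tilde r_l$, $l\le n_1$, be the first $d$ coordinates of $r_l$, centered at their sample mean, and let $\tilde\Sigma$ be their sample covariance matrix. Set

$$\pi_l^{-2}=\tilde r_l'\tilde\Sigma^{-1}\tilde r_l/d,\qquad\lambda=\sqrt{2M(h+\sqrt h)/n_1}.\tag{10}$$

This choice uses neither $g_n$, nor $\theta_\pm$, nor the law of $\varrho$.

**Theorem 4.2.** *Assume (N) and (6), and let $\mathcal K$ be any closed convex cone. With the choice (10), for every $\epsilon>0$,*

$$\sup_{\mathcal M(g_n)}\mathbb P\left(\mathrm{SR}(\hat u)^2\le\frac1{\Pi^\sharp}-1-\epsilon\right)\to0.$$

Hence $1/\Pi^\sharp-1$ is the exact asymptotic maximin squared Sharpe ratio for $\mathbb R^p$ and for $\mathbb R^p_+$. No cone has a worse guarantee than the no-short-selling cone.

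**Corollary 4.3.** *Assume (N), and let $\mathcal K=\mathbb R^p$ or $\mathbb R^p_+$. Some strategy has the oracle property uniformly over $\mathcal M(g_n)$ if and only if*

$$g_n^2\log(p/n)/n\to0.$$

*In that case the CPO strategy with (10) has it.*

## 5. Numerical illustration and limitations

The table gives the retained fraction $s^\sharp(\theta)/\theta$, computed from (7) and (8). Each market is compared with its own oracle.

| | $\tau=0.1$ | $0.25$ | $0.5$ | $0.75$ |
|---|---|---|---|---|
| Unconstrained, $I\delta\theta\to0$ | 0.900 | 0.750 | 0.500 | 0.250 |
| No short selling, $I\delta\theta\to0$ | 0.810 | 0.563 | 0.250 | 0.063 |
| Unconstrained, $I\delta\theta=1$ | 0.863 | 0.676 | 0.407 | 0.184 |
| No short selling, $I\delta\theta=1$ | 0.753 | 0.484 | 0.204 | 0.053 |

For small $\tau$, the lost fraction is about $\tau\sqrt{1+I\delta\theta}$ under (7) and twice that under (8). The proof of Theorem 3.1 shows why. A constrained market can contain many inferior assets that resemble the good ones. An unconstrained oracle would short these assets, which changes its fund and its gross exposure.

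The results have several limitations. Returns are independent over time and $M$ is known. The exact limits require (N) and fixed trading dates. They are asymptotic, and we report no simulations. Finally, (E) is a standing assumption in Pun and Wong's Section 4.1, but their proof of Theorem 4.1 does not use it. Our proofs do, so they do not cover non-elliptical returns.

## 6. Conclusions

For elliptical returns under the conditions of Theorem 4.1, the dynamic MV oracle can be learned in cone-constrained markets, at gross exposures well beyond those allowed by (PW). For normal scale mixtures, with or without short selling, we have found the exact boundary of this property and the best guarantee beyond it. Exact limits for other cones, and for predictable returns, remain open.

## References

- Ao, M., Y. Li, X. Zheng. 2019. Approaching mean-variance efficiency for large portfolios. *Review of Financial Studies* **32** 2890–2919.
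- Bartlett, P., S. Mendelson, J. Neeman. 2012. $\ell_1$-regularized linear regression: persistence and oracle inequalities. *Probability Theory and Related Fields* **154** 193–224.
- Bellec, P. 2019. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli* **25**.
- Belloni, A., V. Chernozhukov, L. Wang. 2011. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* **98** 791–806.
- Britten-Jones, M. 1999. The sampling error in estimates of mean-variance efficient portfolio weights. *Journal of Finance* **54** 655–671.
- Cui, X., J. Gao, X. Li, D. Li. 2014. Optimal multi-period mean-variance policy under no-shorting constraint. *European Journal of Operational Research* **234** 459–468.
- Cui, X., D. Li, X. Li. 2017. Mean-variance policy for discrete-time cone-constrained markets. *Mathematical Finance* **27** 471–504.
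- Da, R., S. Nagel, D. Xiu. 2024. The statistical limit of arbitrage. NBER Working Paper 33070.
- Deng, Y., J. Gao, W. Wang. 2026. On reference-regulated multiperiod mean-variance portfolio optimization in high dimensions. arXiv:2606.13697.
- Donoho, D., I. Johnstone. 1994. Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probability Theory and Related Fields* **99** 277–303.
- Fan, J., H. Weng, Y. Zhou. 2019. Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.
- Greenshtein, E., Y. Ritov. 2004. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* **10** 971–988.
- Hansen, L., R. Jagannathan. 1991. Implications of security market data for models of dynamic economies. *Journal of Political Economy* **99** 225–262.
- Li, D., W.L. Ng. 2000. Optimal dynamic portfolio selection: multiperiod mean-variance formulation. *Mathematical Finance* **10** 387–406.
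- Oliveira, R.I. 2013. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.
- Pun, C.S., H.Y. Wong. 2019. A linear programming model for selection of sparse high-dimensional multiperiod portfolios. *European Journal of Operational Research* **273** 754–771.
- Thrampoulidis, C., S. Oymak, B. Hassibi. 2015. Regularized linear regression: a precise analysis of the estimation error. *Proceedings of COLT*.
- Tyler, D. 1987. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics* **15** 234–251.
- Zhou, L., F. Koehler, D. Sutherland, N. Srebro. 2021. Optimistic rates: a unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.

## Appendix A. Connections with the LPO portfolio

Let $\hat\beta$ and $\hat\Sigma$ be the annualized sample moments. The LPO fund $\tilde\eta$ minimizes $|w|_1$ subject to $|\hat\Sigma w-\hat\beta|_\infty\le\lambda_n$. It is inserted in the Li–Ng policy together with $\hat\Theta=\hat\beta'\tilde\eta$.

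**Proposition A.1.** *Let $\mathcal K=\mathbb R^p$. Assume (E), either (M1) or (M2), $p\to\infty$, $\max_i\sigma_{ii}\le M$ and $\Theta\ge K$. If $(\lambda_n+b_n)|\eta|_1=o_P(1)$, the LPO strategy has the oracle property. Thus the term $a_n|\eta|_1^2$ can be deleted from (PW).*

*Proof.* The hypothesis implies $\log p/n\to0$, because $|\eta|_1\ge\sqrt{K/M}$. By Pun and Wong's Lemma B.3, $\eta$ satisfies the LPO constraint with probability tending to one. On that event, $w=\tilde\eta-\eta$ obeys $|w|_1\le2|\eta|_1$ and $w'\hat\Sigma w\le4\lambda_n|\eta|_1$.

Apply Lemma B.1 below to all $n$ observations, with $a$ equal to the sample mean of $w'\Psi^{(l)}$. It gives $\|w\|_\Sigma=o_P(1)$. Also

$$|\hat\Theta-\Theta|\le b_n|\eta|_1+\sqrt\Theta\|w\|_\Sigma=o_P(\Theta).$$

Lemma B.3 below now yields (B.3) with errors $o_P(1)$. The last paragraph of the proof of Theorem 4.1 completes the argument. ∎

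## Appendix B. Proofs of propositions and theorems

**Proof of Proposition 2.1.** Backward induction gives $0<A_{j,\pm}\le1$, so each $V_j$ is strictly convex. For $\sigma\ge0$ and $\mu\le\sqrt{s_+}$, we claim that

$$\mathbb EV_{j+1}\big(1-\sigma(\Delta_j\mu+\sqrt{\Delta_j}\varepsilon)\big)\ge A_{j,+}.\tag{B.1}$$

If $\mu\le0$, Jensen's inequality bounds the left side below by $V_{j+1}(1)\ge A_{j,+}$. If $\mu>0$, the choice $c=\sigma\mu/\sqrt{s_+}$ in (3) has the same mean and a smaller multiple of $\varepsilon$. By convexity it has no larger expectation. The negative state is symmetric.

By (E), $v'P_j$ has the form in (B.1) for every $v\in\mathcal K$. Homogeneity gives $\mathbb EV_{j+1}(y-v'P_j)\ge V_j(y)$, with equality under (4). Conditioning successively shows that $G^*$ minimizes $\|1-G\|^2$, with value $\Pi$. Only the independence of $P_j$ from current information was used.

The gains form a convex cone, so the projection conditions give (5) and $\mathbb E[(1-G^*)G^*]=0$. Together with (2), they identify $X^*$ and its Sharpe ratio. A constant position $v_j=\eta_+$ gives $\Pi\le(1+T\Theta_+)^{-1}$.

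Monotonicity follows from (B.1) by induction. If $s_+>0$, the derivative at $c=0$ in (3) is negative, so $c_{0,+}>0$ and $\Pi<1$. Increasing $s_+$ then strictly reduces the noise in the comparison above. Since $\Pi(0,s_-)=1$, strict monotonicity follows. ∎

Theorem 4.1 needs three lemmas. The first is a variant of the transfer principle of Oliveira (2013), proved by Maurey's sampling method.

**Lemma B.1.** *Assume (E), either (M1) or (M2), $\max_i\sigma_{ii}\le M$, $p\to\infty$ and $\log p/n\to0$. Put*

$$L(a,k)=a^2+\|k\|_\Sigma^2,\qquad\hat L(a,k)=n_1^{-1}\sum_{l\le n_1}(a-k'\Psi^{(l)})^2.$$

*With probability tending to one, for all $(a,k)$,*

$$\sqrt{\hat L}\ge\sqrt L-C\sqrt{\log p/n}\,\big(\sqrt L+|k|_1\big).$$

*Proof.* We use Oliveira's Theorem 3.1. Suppose a random vector $X\in\mathbb R^m$ satisfies $\sqrt{\mathbb E(v'X)^4}\le\kappa\,\mathbb E(v'X)^2$ for all $v$. Then, with probability at least $1-\alpha$, its empirical second-moment matrix from $n_1$ copies dominates the true one multiplied by $1-7\kappa\sqrt{(m+2\log(2/\alpha))/n_1}$.

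Apply this to $(1,\Psi_J)$ for each index set $J$, with $\alpha=p^{-2|J|}$. With $\epsilon=C\sqrt{\log p/n}$, a union bound gives

$$\hat L(a,v)\ge\big(1-\epsilon\sqrt{1+|v|_0}\big)L(a,v)\quad\text{for all }(a,v).$$

Also $\max_i|\hat L(0,e_i)-\sigma_{ii}|\le\epsilon M$ with probability tending to one, where the $e_i$ are the coordinate vectors. Under (M1) this is Bernstein's inequality. Under (M2), use the Fuk–Nagaev bound $Cnx^{-r}+2e^{-cx^2/n}$ for the centered sums, with $r=2c_2+2+c_3/2$ and $x=C\sqrt{n\log p}$.

Fix $(a,k)$ with $R=|k|_1>0$, and put $s=1+MR^2/L(a,k)$. Let $v_i=(R/s)\,\mathrm{sign}(k_i)N_i$, where the $N_i$ are independent Poisson variables with means $s|k_i|/R$. Then $v$ has mean $k$ and covariance $(R/s)\,\mathrm{diag}|k_i|$. Hence

$$\mathbb E_v(\hat L-L)(a,v)\le(\hat L-L)(a,k)+\epsilon MR^2/s.$$

The sum $N_*=\sum_iN_i$ is Poisson with mean $s\ge1$, and $|v|_0\le N_*$. Since $MR^2/s\le L(a,k)$,

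$$\mathbb E_v[L(a,v)\mid N_*]\le L(a,k)\big(1+N_*/s+N_*^2/s^2\big).$$

Thus $\mathbb E_v[\sqrt{1+N_*}\,L(a,v)]\le C\sqrt s\,L(a,k)$. Averaging the sparse inequality gives $\hat L(a,k)\ge(1-C\epsilon\sqrt s)L(a,k)$. Now use $\sqrt{(1-x)^+}\ge1-x$ for $x\ge0$, and $\sqrt{sL}\le\sqrt L+\sqrt MR$. The case $k=0$ is immediate. ∎

For centered variables, let $\mathsf d(\varepsilon,\hat\varepsilon)$ be the supremum of $|\mathbb Ef(\varepsilon)-\mathbb Ef(\hat\varepsilon)|$ over functions $f$ with 1-Lipschitz derivative. This is Zolotarev's metric of order two.

**Lemma B.2.** *Run (3) with $F_{j,\pm}=\Delta_j\mu_\pm+\sqrt{\Delta_j}\varepsilon_\pm$, and again with $(\hat\mu_\pm,\hat\varepsilon_\pm)$. Suppose the drifts are bounded by $C_0$ in absolute value, and the noises are centered with variances in $[1/2,2]$. Put*

$$\epsilon=\max_\pm\big\{\mathsf d(\varepsilon_\pm,\hat\varepsilon_\pm)+\max(\mu_\pm,\hat\mu_\pm,0)\,|\mu_\pm-\hat\mu_\pm|\big\}.$$

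*Then $A_{0,+}$, $\hat A_{0,+}$, and the cost $\mathbb EY_N^2$ of using $\hat c$ under the first specification differ by at most $C(T,C_0)\,\epsilon$.*

*Proof.* Since $\mathbb E(1-cF_{j,\pm})^2\ge(1+2\Delta_jC_0^2)^{-1}$, all coefficients in both recursions lie in $[a_0,1]$, where $a_0=e^{-2TC_0^2}$. Strong convexity gives

$$\mathbb EV_{j+1}(\pm(1-cF_{j,\pm}))\ge V_{j+1}(\pm1)-2c\Delta_j\max(\mu_\pm,0)+a_0c^2\Delta_j/2.$$

Therefore both minimizers lie in $[0,4\max(\mu_\pm,\hat\mu_\pm,0)/a_0]$.

Fix $c$ in this interval and a function $V$ with coefficients in $[0,1]$. Its derivative is 2-Lipschitz and vanishes at zero. Changing the specification therefore changes $\mathbb EV(\pm(1-cF_{j,\pm}))$ by at most

$$2c^2\Delta_j\mathsf d+Cc\Delta_j|\mu_\pm-\hat\mu_\pm|\le C\Delta_j\epsilon.$$

Changing the coefficients of $V$ by at most $b$ changes this expectation by at most $b\,\mathbb E(1-cF_{j,\pm})^2\le b(1+C\Delta_j)$.

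The differences $b_j$ between the two recursions thus obey $b_j\le(1+C\Delta_j)b_{j+1}+C\Delta_j\epsilon$. Hence $b_0\le CTe^{CT}\epsilon$. The cost of using $\hat c$ satisfies (3) with the minimum replaced by evaluation at $\hat c$. The same bounds compare it with $\hat A_{0,+}$. ∎

In particular, $\Pi$ is Lipschitz on bounded sets, because $\sqrt s(\sqrt s-\sqrt{s'})\le s-s'$ for $s\ge s'$.

**Lemma B.3.** *Let $\mathcal K=\mathbb R^p$ and write $\Pi(s)=\Pi(s,s)$.*

1. *For $s,s'>0$, $|\Pi(s)-\Pi(s')|\le(2/T)|1/s-1/s'|$.*
2. *If $\|\hat\eta-\eta\|_\Sigma\le\epsilon\sqrt\Theta$ and $|\hat\Theta-\Theta|\le\epsilon\Theta$ with $\epsilon\le1/8$, then*
$$\Big\|\prod_j\Big(1-\frac{\hat\eta'P_j}{1+\Delta_j\hat\Theta}\Big)\Big\|^2\le\Pi(\Theta)+16\epsilon^2.$$

*Proof.* With $x_j=\Delta_js$,

$$Ts^2|\Pi'(s)|=\Pi(s)\sum_{i,j}\frac{x_ix_j}{1+x_j}\le\Pi(s)\Big(\sum_jx_j+2\sum_{i<j}x_ix_j\Big)\le2.$$

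This proves the first claim.

For the second, put $\rho_j=(1+\Delta_j\Theta)^{-1}$ and $k_j=\hat\eta/(1+\Delta_j\hat\Theta)$. Then

$$\|k_j-\rho_j\eta\|_\Sigma\le3\epsilon\rho_j\sqrt\Theta,\qquad \mathbb EP_jP_j'\preceq\Delta_j\Sigma/\rho_j.$$

The variable $1-\rho_j\eta'P_j$ has second moment $\rho_j$ and is orthogonal to $P_j$. Hence, with $x=9\epsilon^2$,

$$\mathbb E_D(1-k_j'P_j)^2\le\rho_j':=\rho_j+x(1-\rho_j).$$

Telescoping gives

$$\prod_j\rho_j'-\prod_j\rho_j\le\frac x{1-x}\sum_j(1-\rho_j')\prod_{i<j}\rho_i'\le\frac x{1-x}\le16\epsilon^2.\qquad∎$$

**Proof of Theorem 4.1.** Write $S_\pm=S_\pm(\hat k_\pm)\le\Theta_\pm$. Let $\ell(k)^2=\mathbb E(1-k'r_l)^2$, so that $\ell(k)^2\ge(1+\delta S_+(k))^{-1}$. The vector $k^*=\sqrt\delta\eta_+/(1+\delta\Theta_+)$ is in $\mathcal K$ and has $\ell(k^*)^2=(1+\delta\Theta_+)^{-1}$.

Apply Lemma B.1 with $a=1-\sqrt\delta\beta'k$, and compare $\hat k_+$ with $k^*$ in (9). This gives

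$$\big(1-C\sqrt{\log p/n}\big)\ell(\hat k_+)\le\ell(k^*)\big(1+O_P(n^{-1/2})\big)+\lambda|k^*|_1.$$

The same argument applies to the other fund. Consequently

$$(1+\delta S_\pm)^{-1}-(1+\delta\Theta_\pm)^{-1}=O_P(e_n).\tag{B.2}$$

Condition on the first sample and normalize the funds to have $\|\hat k_\pm\|_\Sigma=1$. This does not change the strategy. A zero fund is equivalent to one with zero drift that is never traded. For each nonzero fund, the true specification is $(\mu,\varepsilon)$ with $\mu=\pm\beta'\hat k_\pm$. In Step 2 the drift is $\hat\mu=\mu+\bar\varepsilon/\sqrt\delta$, and $\hat\varepsilon$ is uniform on the numbers $\varepsilon_l-\bar\varepsilon$. Here the $\varepsilon_l$ are i.i.d. with law $\Upsilon$.

We claim that $\mathsf d(\varepsilon,\hat\varepsilon)=O_P(n_2^{-1/2})$. We may assume $f(0)=f'(0)=0$. Removing the centering then costs at most $|\bar\varepsilon|$ times the average of $|\varepsilon_l|+|\bar\varepsilon|$. Moreover,

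$$f(x)=\int_0^\infty\big[f''(t)(x-t)^++f''(-t)(-x-t)^+\big]dt.$$

The expected supremum of the remaining sampling error is therefore at most $2n_2^{-1/2}\int_0^\infty\|(\varepsilon-t)^+\|\,dt$. The integral is bounded, since $\varepsilon$ has a bounded moment of order above four. This proves the claim. Note also that $n_2^{-1/2}\le e_n$.

In case (b), Lemma B.2 shows that $\hat\Pi$ and $\|1-\hat G\|^2$ are both within $O_P(n_2^{-1/2})$ of $\Pi(S_+,S_-)$. Here a nonpositive drift acts as a zero drift, because its minimizer is $c=0$. By (B.2), $\Theta_\pm-S_\pm=O_P(e_n)$. Thus

$$\hat\Pi=\Pi+O_P(e_n),\qquad\|1-\hat G\|^2\le\Pi+O_P(e_n).\tag{B.3}$$

In case (a), (B.2) gives $S_+\ge K/2$ with probability tending to one, and $1/S_+-1/\Theta=O_P(e_n)$. Let $\hat v$ be the variance of $\hat\varepsilon$. When $\hat\mu>0$, Step 2 is the Li–Ng rule with $\hat\eta=\hat k_+\hat\mu/\hat v$ and $\hat\Theta=\hat\mu^2/\hat v$. Apply Lemma B.3 to the market consisting of the single fund $\hat k_+$, with $\epsilon=O_P(n_2^{-1/2})$. Its first part then compares $\Pi(\hat\Theta)$ and $\Pi(S_+)$ with $\Pi(\Theta)$, and (B.3) follows again.

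By (5) and (B.3), $\|\hat G-G^*\|^2=O_P(e_n)$. Finally, $\|G^*\|\le1$ and $1-\Pi\ge TK/(1+TK)$. The scaling factors $(1-\hat\Pi)^{-1}$ and $(1-\Pi)^{-1}$ thus differ by $O_P(e_n)$, and the result follows. ∎

**Proof of Theorem 3.1.** Put $\delta'=I\delta$. Fix $s_\pm\in(s^\sharp(\theta_\pm),\theta_\pm)$, taking $s_-=s_+$ if $\mathcal K=\mathbb R^p$ and $s_-=0$ if $\theta_-=0$. By continuity of $\Pi$, it suffices to prove the bound with $\Pi^0=\Pi(s_+,s_-)$ in place of $\Pi^\sharp$.

*Step 1: a family of markets.* We first build one group of $p'\ge\lfloor p/2\rfloor$ assets from a pair $(\theta,s)$. If $\mathcal K=\mathbb R^p$, take $t=\sqrt s$. Otherwise take $t\in[\sqrt s,\sqrt\theta)$ close to $\sqrt\theta$. Since $s>s^\sharp(\theta)$, we can choose $t$ and $\nu<\sqrt M$ so that

$$\vartheta:=\frac{\sqrt M}{\nu}\cdot\frac{1-t\sqrt s/\theta}{\tau\sqrt{1+\delta's}}<1.$$

Set

$$q=\Big\lfloor\frac{(g_n\theta\nu)^2}{\theta-t^2}\Big\rfloor,\qquad R=\frac{\sqrt{q(\theta-t^2)}}\nu,\qquad\alpha=\frac{\theta-t\sqrt s}{R(1+\delta's)}.$$

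Then $q\asymp n/h\to\infty$, $R\le g_n\theta$, $R\sim g_n\theta$ and $\alpha\sqrt q=O(1)$.

Form $q$ blocks of $B=\lfloor p'/q\rfloor$ assets, so that $\log B\sim h$. Mark one asset in each block, uniformly and independently, as in the usual sparse block prior. Let $\omega$ be the indicator vector of the marks. Over a period of length $\Delta$, define

$$P_i=a_iF+\Delta\alpha(1+\delta's)\omega_i+\sqrt\Delta\,\varrho\,\nu\xi_i,\qquad F=\Delta\sqrt s+\sqrt\Delta\,\varrho\,\zeta.\tag{B.4}$$

Here $\zeta$ and the $\xi_i$ are independent standard normals, and

$$a_i=t/R+(1-\omega_i)\alpha\delta'\sqrt s>0.$$

We have $\Sigma=aa'+\nu^2\mathrm{Id}$, so $\sigma_{ii}=\nu^2+O(R^{-2})\le M$ for large $n$.

Let $\eta=R\omega/q$, so that $a'\eta=t$. For a marked asset, $(\Sigma\eta)_i=\theta/R=\beta_i$. For any other asset, $(\Sigma\eta)_i=a_it\ge a_i\sqrt s=\beta_i$, with equality when $t=\sqrt s$. These are the optimality conditions for $\eta_+$ in the respective cones. Also $\beta'\eta=\theta$ and $|\eta|_1=R$.

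If $\mathcal K=\mathbb R^p$ or $\theta_-=0$, this group is the whole market. Otherwise use two groups of about $p/2$ assets, built from $(\theta_+,s_+)$ and $(\theta_-,s_-)$, and negate the returns of the second. They share $\varrho$, but have independent marks and normal variables. The groups are uncorrelated and their means have opposite signs. Each fund therefore lies in its own group, and every resulting market belongs to $\mathcal M(g_n)$.

*Step 2: the marks cannot be found.* Let $\mathcal H$ contain the randomization and all $n+N$ return vectors, together with every $\varrho$ and $\zeta$. In one group, subtract the unmarked loading times $F$ from (B.4) and divide by $\sqrt\Delta\varrho\nu$. The result is

$$\omega_i\,\frac\alpha\nu\Big(\frac{\sqrt\Delta}\varrho-\delta'\sqrt s\,\zeta\Big)+\xi_i.$$

Given the $\varrho$'s and $\zeta$'s, a sufficient statistic therefore consists of independent variables $U_i\sim N(\sigma_n\omega_i,1)$. By the law of large numbers and (6),

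$$\sigma_n^2=\frac{\alpha^2}{\nu^2}\,n\delta'(1+\delta's)(1+o_P(1))=2h(\vartheta^2+o_P(1)).$$

The largest of the $B-1$ unmarked statistics in a block is $(1+o_P(1))\sqrt{2h}$. So the probability $\iota_n$ that the marked asset has the largest statistic tends to zero.

Let $\bar\omega=\mathbb E[\omega\mid\mathcal H]$. Within a block, $\sum_i\bar\omega_i^2\le\max_i\bar\omega_i$, and this maximum has expectation $\iota_n$. The blocks are conditionally independent, so $\mathrm{Cov}(\omega\mid\mathcal H)\preceq\mathrm{Id}$. For any $\mathcal H$-measurable vector $v$, put $\chi(v)=|v'\omega|/(\sqrt q\,|v|_2)\in[0,1]$, with $\chi(0)=0$. Then

$$\mathbb E\chi(v)^2\le\iota_n+1/q\to0.\tag{B.5}$$

*Step 3: a bound for all dynamic strategies.* We use a pricing kernel, in the manner of Hansen and Jagannathan (1991). Consider the auxiliary market whose assets are the one or two signed factors. They are traded freely if $\mathcal K=\mathbb R^p$, and long only otherwise. Its squared Sharpe ratios are $s_\pm$.

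Let $Z=1-G^*$ be given by Proposition 2.1 for that market. It depends only on the future $\varrho$'s and $\zeta$'s, its law does not depend on $n$, and $\mathbb EZ=\mathbb EZ^2=\Pi^0$.

Fix the marks and $D$, and split a gain $G$ according to the three terms of (B.4).

- The first part is a gain in the auxiliary market, because $a_i>0$. By (5), its inner product with $Z$ is nonpositive.
- The third part is orthogonal to $Z$, because each period's $\xi$ is independent of the current position and of all $\varrho$'s and $\zeta$'s.
- For the second part, use $\alpha\sqrt q=O(1)$ and the Cauchy–Schwarz inequality.

Together these give

$$\mathbb E_D[ZG]\le C\sum_j\|Z\chi_j\|\,\big\||v_j|_2\big\|,$$

where $\chi_j$ is the sum over the groups of $\chi$ evaluated at that group's part of $v_j$.

In each group, $\|\beta\|_{\Sigma^{-1}}\le\sqrt s+\alpha(1+\delta's)\sqrt q/\nu$. So $\beta'\Sigma^{-1}\beta\le\bar\Theta$ for a constant $\bar\Theta$. The partial gains $G_j=\sum_{i<j}v_i'P_i$ satisfy

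$$\|G_{j+1}\|^2\ge\frac{\|G_j\|^2}{1+\Delta_j\bar\Theta},\qquad\|G_{j+1}\|^2\ge\Delta_j\min(\nu^2)\,\mathbb E_D|v_j|_2^2,$$

where the minimum is over the groups. The first bound comes from minimizing over $v_j$, and the second from the conditional variance. Hence $\||v_j|_2\|\le C\|G\|$, and

$$\mathbb E_D[ZG]\le\varpi\|G\|,\qquad\varpi=C\sum_j\|Z\chi_j\|.$$

For any $b>0$, $\mathbb E[Z^2\chi_j^2]\le b\,\mathbb E\chi_j^2+4\mathbb E[Z^2;Z^2>b]$. By (B.5), $\varpi\to0$ in probability under the joint law of the marks and the data, uniformly over strategies.

The minimizer $c$ in (2) has $\|cG\|\le1$. Therefore

$$\sqrt{\Pi^0}\,(1+\mathrm{SR}(u)^2)^{-1/2}\ge\mathbb E_D[Z(1-cG)]\ge\Pi^0-\varpi.$$

Thus $\mathrm{SR}(u)^2\le1/\Pi^0-1+o_P(1)$. The smallest probability over the marks is at most the average, which proves the theorem. ∎

**Proof of Theorem 4.2.** Take any sequence of markets in $\mathcal M(g_n)$. We show that

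$$S_\pm(\hat k_\pm)\ge s^\sharp(\theta_\pm)-o_P(1).\tag{B.6}$$

The analysis of Step 2 in the proof of Theorem 4.1 applies under (N). It gives $\|1-\hat G\|^2\le\Pi^\sharp+o_P(1)$ and $\hat\Pi\le\Pi^\sharp+o_P(1)$, and (2) then proves the theorem.

By symmetry we treat only the positive fund and drop its subscript. We may assume $s=s^\sharp(\theta)>0$. Put $\delta'=I\delta$.

*Step 1: the weights.* They are affine invariant, so we may suppose that the first $d$ coordinates of $r_l$ are $\varrho_lW_l$. Their sample covariance matrix has squared Frobenius error $O_P(d^2/n)$, and their sample mean has squared norm $O_P(d/n)$.

Chi-square tail bounds give $\max_l\big||W_l|_2^2/d-1\big|=o_P(1)$. Since $I<\infty$, we also have $\sqrt n\min_l\varrho_l\to\infty$ in probability. Hence $\max_l|\pi_l\varrho_l-1|=o_P(1)$.

Replace $\pi_l$ by $1/\varrho_l$ in (9), substitute $\sqrt Ik$ for $k$, and divide by $\sqrt I$. The objective becomes

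$$\Phi(k)=n_1^{-1/2}\big|(1-\sqrt{\delta'}\beta'k)\mathbf e-\mathbf W\Sigma^{1/2}k\big|_2+\lambda|k|_1.$$

Here $\mathbf e_l=1/(\sqrt I\varrho_l)$, so $|\mathbf e|_2^2/n_1\to1$ in probability. The matrix $\mathbf W$ is standard Gaussian and independent of $\mathbf e$.

The replacement changes the objective by a uniform factor $1+o_P(1)$, and $\Phi(0)=O_P(1)$. The rescaled estimator therefore satisfies $\Phi(\hat k)\le\inf_{\mathcal K}\Phi+o_P(1)$.

Now define

$$\ell(k)^2=(1-\sqrt{\delta'}\beta'k)^2+\|k\|_\Sigma^2,\qquad\ell_0=(1+\delta's)^{-1/2}.$$

Fix $\ell_1>\ell_0$ and let $\mathcal E=\{k\in\mathbb R^p:\ell(k)\le\ell_1\}$. Since $\ell(k)^2\ge(1+\delta'S(k))^{-1}$, it suffices to show that $\hat k\in\mathcal E$ with probability tending to one. By convexity of $\Phi$, this follows if, for some $c_0>0$,

$$\min_{\partial\mathcal E}\Phi\ge\min_{\mathcal E\cap\mathcal K}\Phi+c_0-o_P(1).\tag{B.7}$$

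*Step 2: Gaussian comparison.* We use Theorem 3 of Thrampoulidis et al. (2015). For compact sets, a continuous $\psi$ and independent standard Gaussian vectors $\gamma_1,\gamma_2$, let

$$\mathsf P=\min_w\max_y\{y'\mathbf Ww+\psi(w,y)\},\qquad\mathsf A=\min_w\max_y\{|w|_2\gamma_1'y+|y|_2\gamma_2'w+\psi(w,y)\}.$$

Then $\mathbb P(\mathsf P<c)\le2\mathbb P(\mathsf A\le c)$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\mathsf P>c)\le2\mathbb P(\mathsf A\ge c)$.

Condition on $\mathbf e$ and write the norm in $\Phi$ as a maximum over the unit ball. The auxiliary objective then equals, up to $o_P(1)$ uniformly on $\mathcal E$,

$$H(k)=\max\{\ell(k)+\phi(k),\ \lambda|k|_1\},\qquad\phi(k)=\lambda|k|_1-\xi'k,$$

where $\xi\sim N(0,\Sigma/n_1)$.

We bound $\phi$ by Maurey's method, as in Bellec (2019). Let $m=\lceil n/h^2\rceil$. The averages of $m$ signed coordinate vectors number at most $(3ep/m)^m\le e^{m(h+2\log h+3)}$. By a union bound, with probability tending to one all of them satisfy

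$$\xi'v\le\epsilon_n\|v\|_\Sigma,\qquad\epsilon_n^2=2m(h+\sqrt h)/n_1\to0.$$

Any $k$ with $|k|_1=1$ is the mean of a random such average $v$, with $\mathbb E\|v\|_\Sigma^2\le\|k\|_\Sigma^2+M/m$. By homogeneity, $\xi'k\le\epsilon_n\|k\|_\Sigma+\lambda|k|_1$ for all $k$. Thus

$$\min_{\mathcal E}\phi\ge-o_P(1).\tag{B.8}$$

Note also from (6) that $\lambda|\eta|_1\le\sqrt{\delta'}\theta(\tau+o(1))$.

*Step 3: a general cone.* By (B.8) and the comparison theorem, $\min_{\partial\mathcal E}\Phi\ge\ell_1-o_P(1)$.

Choose $c=\sqrt{\delta's}/(\sqrt\theta+\delta'\theta\sqrt s)$. Then the vector $(1-c\sqrt{\delta'}\theta,\ c\sqrt\theta)$ is a positive multiple of $(1,\sqrt{\delta's})$. By (8),

$$\ell(c\eta)=\ell_0\Big[1-c\sqrt{\delta'}\theta\big(1-\sqrt{s/\theta}\big)\Big]=\ell_0-c\sqrt{\delta'}\theta\tau.$$

So $c\eta\in\mathcal E\cap\mathcal K$, and the law of large numbers gives $\Phi(c\eta)\le\ell_0+o_P(1)$. This proves (B.7).

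*Step 4: the unconstrained market.* Put $\rho=(1+\delta'\theta)^{-1}$, $k^*=\sqrt{\delta'}\rho\eta$ and $b=\tau(1-\rho)$. Then $\lambda|k^*|_1\le b+o(1)$ and $\phi(k^*)\le b+o_P(1)$.

Equation (7) says that $\ell_0-\rho/\ell_0=b$. Hence $b_1:=\ell_1-\rho/\ell_1>b$, and $t:=1-b/b_1\in(0,1)$.

For $k\in\partial\mathcal E$, let $k_t=(1-t)k+tk^*$. The quadratic $\ell^2$ has its minimum $\rho$ at $k^*$, so

$$\ell(k_t)^2=\ell_1^2-(2t-t^2)b_1\ell_1,\qquad\ell(k_t)\le\ell_1-(t-t^2/2)b_1.$$

Convexity and (B.8) give $\phi(k_t)\le\phi(k)+tb+o_P(1)$. Since $b=(1-t)b_1$,

$$\ell(k_t)+\phi(k_t)\le H(k)-t^2b_1/2+o_P(1).$$

Also $H(k)\ge\ell_1-o_P(1)\ge b_1-o_P(1)$. Therefore

$$\lambda|k_t|_1\le(1-t)H(k)+tb+o(1)\le H(k)-t^2b_1+o_P(1).$$

The remainders are uniform in $k$, so $\min_{\partial\mathcal E}H\ge\min_{\mathcal E}H+t^2b_1/2-o_P(1)$.

As a function of the standard Gaussian vector underlying $\xi$, $\min_{\mathcal E}H$ is Lipschitz with constant $\ell_1/\sqrt{n_1}$. It is therefore within $o_P(1)$ of a deterministic number $f_n$. The two comparison inequalities give

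$$\min_{\mathcal E}\Phi\le f_n+o_P(1),\qquad\min_{\partial\mathcal E}\Phi\ge f_n+t^2b_1/2-o_P(1).$$

This proves (B.7). ∎

**Proof of Corollary 4.3.** Suppose $g_n^2h/n\to0$. Then $\mathcal M(g_n)$ is eventually contained in a class satisfying (6), for every $\tau>0$. The procedure does not depend on $\tau$, and $s^\sharp(\theta)\to\theta$ as $\tau\to0$. So (B.6) gives $S_\pm\to\theta_\pm$ in probability, along any sequence of markets. The remainder of the proof of Theorem 4.1(b) gives the oracle property.

Otherwise, along a subsequence, $\mathcal M(g_n)$ contains a class satisfying (6) for some $\tau>0$. The uniform oracle property would force $\mathrm{SR}(u)^2\to1/\Pi(\theta_+,\theta_-)-1$ in probability on that class. But $\Pi^\sharp>\Pi(\theta_+,\theta_-)$ by Proposition 2.1, which contradicts Theorem 3.1. ∎
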